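# Four fixed stations determine the reference curve of the plane similarity model

Claude

*Autonomous unpublished manuscript*

## Application to estimation from many coarsely sampled curves

**Abstract.** Fournier, Grihon and Klein model a family of curves as rotated and rescaled copies of the graph of one reference function. Their theory takes the reference as given and lets the number of stations grow, while their data consist of many curves on a small fixed grid. We ask whether such data determine the reference between the stations, when both the reference and the law of the transformations are unknown. For convex references and grids containing the root, the answer is sharp. Under a slope condition, the root and three more stations determine the visible part of the reference if and only if some point of it is seen by all three. Two stations and the root do not suffice. The slope condition is not needed for close stations. The inverse problem is Lipschitz stable, and we deduce minimax rates on a fixed grid.

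*Keywords:* Curve registration, identifiability, fixed design, super-resolution.

*MSC Classification:* 62G05, 62R10, 39B22.

## 1 Introduction

Curve registration describes a population of curves as deformations of a template. In the shape invariant model [12], consistency is usually obtained by sampling each curve more and more finely [10, 11]. Fournier, Grihon and Klein [7] work in the same regime with a different deformation, which rotates the graph about its tip and then rescales both axes. Their reference curve is known, at least at the stations, and is interpolated linearly in between. Their application, however, has 1152 bending moment curves on only 45 stations.

A rotation changes which point of the reference lies above a given station. Many curves therefore explore the reference between the stations, but at unknown positions. Do they determine it?

Related results suggest that they do not. On a fixed common grid, the mean of functional data has an irreducible discretization error [6], and individual deformation parameters cannot be estimated consistently in noise [5]. The closest work we know is that of Bendory, Jaffe, Leeb, Sharon and Singer [4]. They show that randomly shifted and subsampled copies of a finite signal do not determine it. Their positive results use a prior, and a number of samples of the order of the square root of the signal length. In tomography, uniqueness is known for unknown angles with complete projections [3], and for a few point sources with known angles [8, Chapter 5].

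We show that in the model of [7], four numbers per curve identify an infinite-dimensional reference and the law of the deformations. No analyticity or arithmetic condition on the grid is needed. We also find the exact spacing at which four stations stop being enough. The proof follows a point of the curve from one station to another, as in the chord-chasing arguments for point X-rays [8]. The new ingredient is a measure of the error on the angle that strictly increases at each such move.

Section 2 describes the model and states the results, and Section 3 gives examples. The proofs are collected in Section 4.

## 2 Framework, model and analytic results

### 2.1 The observations

We read $K$ curves on $[0,1]$ at the root $x_0=0$ and at $N$ distinct stations $x_1,\dots,x_N\in(0,1)$. The grid is fixed. We write $u_i=1-x_i$ and label the stations so that $u_1<u_2<u_3$. Any further stations may lie anywhere.

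### 2.2 Transformation model

Let $f$ be a decreasing reference function with $f(1)=0$. The transformation of [7] with parameter $(\theta,\lambda)$ sends $(x,f(x))$ to

$$\Big(1-\frac{(1-x)\cos\theta+f(x)\sin\theta}{\cos\theta+f(0)\sin\theta},\ \lambda\big(f(x)\cos\theta-(1-x)\sin\theta\big)\Big).$$

We describe the reference by its depth below its chord. This *profile* $g$ is defined on $[0,1]$ by

$$\frac{(1-x)+\mathrm{i}f(x)}{1+\mathrm{i}f(0)}=s-\mathrm{i}g(s).$$

It is concave when $f$ is convex, and it determines the reference up to a similarity. The remaining number $f(0)$ only fixes the origin of the angles and the unit of $\lambda$.

Suppose that $\psi=\arctan f(0)-\theta$ lies in $(0,\pi/2)$. Put $t=\tan\psi$ and $R=\lambda(f(0)\cos\theta-\sin\theta)$. Multiplying the last display by $e^{\mathrm{i}\psi}$ shows that the transformed curve is $x\mapsto R\,F_g(t,1-x)$, where

$$F_g\big(t,\,s+tg(s)\big)=s-g(s)/t. \tag{1}$$

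We use $(t,R)$ in place of $(\theta,\lambda)$.

**Definition 1.** Fix $J=[t_-,t_+]\subset(0,\infty)$, an integer $r\ge2$ and $M\ge1$. The class $\mathcal G$ consists of the functions $g$ on $[0,1]$ with Lipschitz $(r-1)$-th derivative such that $g(0)=g(1)=0$ and, almost everywhere,

$$|g^{(k)}|\le M\ \ (k\le r),\qquad g''\le-1/M,\qquad 1+t_+g'\ge1/M.$$

The last condition ensures that the rotated curves are graphs. Let $s_g(t,u)$ be the solution of $s+tg(s)=u$, and set

$$y_g=g\circ s_g,\qquad p_g=\partial_uF_g.$$

We say that station $i$ *sees* the point $s_g(t,u_i)$. As $t$ runs over a nondegenerate closed interval $I\subset J$, it sees the window

$$S_i=[s_g(\max I,u_i),\ s_g(\min I,u_i)].$$

The observations depend on $g$ only through its restriction to the visible set $S=\bigcup_{i\ge1}S_i$.

We use the following assumptions.

**(A1)** Some point is seen by stations 1, 2 and 3. Equivalently $S_1\cap S_3\ne\emptyset$, that is,

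$$u_3-u_1\le |I|\;y_g(\min I,u_1). \tag{2}$$

**(A2)** On $J\times[u_1,u_3]$, the slope $p_g$ stays at distance at least $1/M$ from $[t_+^{-2},t_-^{-2}]$.

**(A3)** We have $r\ge3$, $u_2\in[1/M,1-1/M]$ and $u_3-u_1\le d_0$, where $d_0$ is given by Theorem 2. The oscillation of $F_g(\cdot,u_2)$ on $I$ is at least $1/M$.

By Lemma 6 below, (A2) makes the three readings strictly monotone in the angle. Assumption (A3) is an alternative to the pair (A1), (A2).

### 2.3 Regression model

We observe

$$Y_{j,i}=R_j\,F_g(t_j,u_i)+\sigma\epsilon_{j,i},\qquad j=1,\dots,K,\quad i=0,\dots,N. \tag{3}$$

The pairs $(t_j,R_j)$ are unobserved and iid with unknown law $\mu$ on $J\times(0,\infty)$. The support of $t_j$ is the unknown interval $I$. The $\epsilon_{j,i}$ are iid standard Gaussian and independent of the pairs, and $\sigma\ge0$ is known. Note that $F_g(t,u_0)=1$.

Constants $c,C>0$ may depend on $M$, $r$, $J$, $\sigma$ and the grid, unless stated otherwise.

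### 2.4 Identification

**Theorem 2.** There is $d_0=d_0(M,J)>0$ with the following property. Let $g,h\in\mathcal G$. Assume either that $(g,I)$ satisfies (A1) and $h$ satisfies (A2), or that $(g,I)$ satisfies (A3). For an arbitrary map $\tau:I\to J$, put

$$\delta=\sup_{t\in I}\ \max_{1\le i\le N}|F_g(t,u_i)-F_h(\tau(t),u_i)|.$$

Then

$$\sup_{t\in I}|\tau(t)-t|+\sup_S|g-h|\le C\delta .$$

**Corollary 3.** Under the same assumptions, let $\tilde\mu$ be any law on $J\times(0,\infty)$. If $(g,\mu)$ and $(h,\tilde\mu)$ give the same law in (3), then $g=h$ on $S$ and $\mu=\tilde\mu$.

With at most four stations, the threefold overlap is also necessary.

**Theorem 4.** Let $g\in\mathcal G$ be $C^\infty$, with a graph that contains no circular arc. Suppose that $N\le2$, or that $N=3$ and (A1) fails. Then there are smooth profiles $h$, arbitrarily $C^r$-close to $g$ and different from $g$ on $S$, and diffeomorphisms $\tau$ of $I$, such that

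$$F_h(\tau(t),u_i)=F_g(t,u_i)\qquad\text{for all }t\in I\text{ and all }i.$$

In particular, replacing $(g,t_j)$ by $(h,\tau(t_j))$ leaves the observations unchanged.

If $g$ satisfies the inequalities of Definition 1 and (A2) strictly, so does $h$. For such $g$ and $N\le3$, identifiability among the profiles satisfying (A2) is thus equivalent to $N=3$ together with (2).

### 2.5 Estimation

For rates we add one assumption.

**(A4)** We have $R_j\in[1/M,M]$ and $I\subset[t_-+1/M,\,t_+-1/M]$, and $t_j$ has a density between $1/M$ and $M$ on $I$.

Let $\mathcal P$ be either the set of pairs $(g,\mu)$ with $g\in\mathcal G$ satisfying (A1), (A2), (A4), or the set of those satisfying (A3), (A4). We assume that some pair meets these conditions with $M/5$ in place of $M$, keeping the same $d_0$, and with strict inequality in (2).

**Theorem 5.** As $K\to\infty$ with the grid fixed,

$$\inf_{\hat g}\ \sup_{(g,\mu)\in\mathcal P}\ \mathbb E\sup_S|\hat g-g|\ \asymp\ \begin{cases}(\log K/K)^r&\text{if }\sigma=0,\\[2pt] (\log\log K/\log K)^r&\text{if }\sigma>0.\end{cases}$$

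Theorem 2 reduces the upper bounds to the estimation of a curve in $\mathbb R^N$. The first rate is the usual one for noiseless manifold estimation [1]. Logarithmic rates for manifolds in Gaussian noise go back to [9]. In the noisy case we use Hermite moments and moment matching, as in [14].

## 3 Examples and applications

### 3.1 A toy example

Take $g(s)=s(1-s)/2$, $J=[0.8,1.2]$, $I=[0.9,1.1]$, $M=50$, $N=3$ and $0.272=u_1<u_2<u_3\le0.3$. On the relevant range $g'\ge0.2$, so

$$p_g\le\frac{1-0.2/t}{1+0.2t}\le0.673,\qquad\text{while}\quad t_+^{-2}>0.694 .$$

Hence (A2) holds strictly. Since $s_g(0.9,u_1)=0.2$ and $g(0.2)=0.08$, condition (2) reads $u_3\le0.288$. The profile is identifiable exactly in that case, wherever $u_2$ lies.

### 3.2 Regular grids

Let $r\ge3$ and fix $(g,I)$. By Lemma 6, for given $t$ the derivative $\partial_tF_g(t,u)$ vanishes for at most one $u\in(0,1)$. So for large $M$, every sufficiently fine grid contains three stations satisfying (A3). This includes equispaced grids.

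Shifts behave differently. Let the grid lie in $\Delta\mathbb Z$, and let $\chi$ be any diffeomorphism with $\chi(x+\Delta)=\chi(x)+\Delta$. Then

$$f(x_i-\theta)=(f\circ\chi^{-1})\big(x_i+\chi(-\theta)\big).$$

No equispaced grid therefore identifies a shifted template with unknown shift law, even a strictly convex one. This is a continuous form of the ambiguity found in [4, Theorem 3.1].

## 4 Proofs and technical results

### 4.1 Technical results

Put $w(t)=t+1/t$.

**Lemma 6.** Uniformly over $g\in\mathcal G$, the functions $s_g,y_g,F_g$ have bounded derivatives up to order $r$, and $y_g\ge c$ when $u$ stays away from $0$ and $1$. Moreover

$$u-F_g=w\,y_g,\qquad \partial_tF_g=y_g\,(t^{-2}-p_g),\qquad c\le\partial_up_g\le C. \tag{4}$$

For $u_i<u_j<1$, the ratio $(u_i-F_g(t,u_i))/(u_j-F_g(t,u_j))$ has $t$-derivative at most $-c$.

**Proof.** The bounds on derivatives follow from $1+tg'\ge1/M$. The bound on $y_g$ follows from $g(s)\ge s(1-s)/(2M)$ and $u/(1+t_+M)\le s_g\le u$. The two identities in (4) come from (1) and its $t$-derivative. Next,

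$$p_g=\frac{1-g'/t}{1+tg'},\qquad \partial_up_g=\frac{-w\,g''}{(1+tg')^3}.$$

Finally,

$$\partial_t\log(u-F_g)=(p_g-t^{-2})/w, \tag{5}$$

and the right side increases in $u$ at rate at least $c$. ∎

The next lemma is used only for the noisy lower bound. Deriving growth bounds from valency is classical; see [13].

**Lemma 7.** Let $A$ be holomorphic near the disc $|z|\le100$. Suppose that it is constant or takes no value more than $q\ge1$ times there. Let $m\ge7q$, and let $\mathcal K$ be either $\{\pm2,\pm4,\dots,\pm2m\}$ or $\{\pm1,\pm3,\dots,\pm(2m-1)\}$. Then

$$|A(0)|\le2\Sigma,\qquad\text{where }\Sigma=\sum_{k\in\mathcal K}|A(k/2m)|.$$

**Proof.** We may assume that $A$ is nonconstant and $\max_{|z|\le1}|A|=1$. Then $A-e^{\mathrm i\phi}$ has no zero in $|z|<1$, and for almost every $\phi$ its zeros are simple. Average Jensen's formula for this function over $\phi$. The mean of $\log^+|A|$ on $|z|=100$ is then at most $q\log100$. By the Poisson inequality, $|A|\le10^{6q}$ on $|z|\le50$.

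Let $P$ be the Lagrange interpolant of $A$ at the $2m$ nodes. Hermite's remainder formula gives, on the unit disc,

$$|A-P|\le\eta:=2\,(2/49)^{2m}10^{6q}\le e^{-4m}/2 .$$

The nodes are $1/m$-separated, so each Lagrange basis polynomial is bounded on the unit disc by $(4m)^{2m-1}/(2m-1)!\le e^{4m}$. Hence $1\le e^{4m}\Sigma+1/2$, which gives $\eta\le\Sigma$.

At $0$ the basis polynomials have modulus at most $1$. Indeed, the moduli are $\binom{2m}{m+k/2}/\binom{2m}{m}$ in the even case, and at most $2m\binom{2m}{m}^216^{-m}\le2/\pi$ in the odd case. So $|A(0)|\le\Sigma+\eta\le2\Sigma$. ∎

### 4.2 Proofs of Theorem 2 and Corollary 3

We may assume that $\delta$ is small, since the left side in Theorem 2 is bounded. By (4), the point $(s_g,y_g)$ is a Lipschitz function of $(t,u,F_g)$, and this function does not depend on $g$. Since $h$ is Lipschitz,

$$|(g-h)(s_g(t,u_i))|\le C\big(\delta+|\tau(t)-t|\big). \tag{6}$$

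It therefore suffices to bound $|\tau(t)-t|$.

**Proof under (A1) and (A2).**

*Step 1: measuring the error.* For $t,z\in J$ and $u\in[u_1,u_3]$, define

$$\Phi(t,z,u)=\frac{w(z)}{w(t)}\cdot\frac{p_h(z,u)-t^{-2}}{p_h(z,u)-z^{-2}} .$$

By (A2), the two terms of the second fraction have the same constant sign and are bounded away from $0$. So $\Phi$ is Lipschitz, and $\Phi(t,t,u)=1$. A direct computation gives

$$\Phi(t,z,u)-\Phi(t,z,u_2)=\frac{w(z)}{w(t)}\cdot\frac{(t^{-2}-z^{-2})\,\big(p_h(z,u)-p_h(z,u_2)\big)}{(p_h(z,u)-z^{-2})\,(p_h(z,u_2)-z^{-2})}.$$

By (4), it follows that

$$\Phi(t,z,u)-\Phi(t,z,u_2)=\kappa\,(z-t)(u-u_2)\quad\text{with }c\le\kappa\le C. \tag{7}$$

Extend $\Phi(t,\cdot,u_2)$ continuously to $\mathbb R$, by constants outside $J$. Let $\zeta$ solve $\zeta'=\Phi(\cdot,\zeta,u_2)$ on $J$ with $\zeta(t)=z$, and set

$$W(t,z)=\zeta(t_-)-t_-.$$

The identity map is a solution, so $W(t,t)=0$. By Gronwall's lemma, the difference quotients of $W(t,\cdot)$ lie in $[c,C]$. In particular $W(t,z)/(z-t)\in[c,C]$.

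The function $W$ is constant along solutions. Compare a $C^1$ path $z(t)$ with the solution through $(t,z(t))$. This shows that $V(t)=W(t,z(t))$ is Lipschitz and that, almost everywhere,

$$V'=\kappa_1\big(z'-\Phi(t,z,u_2)\big)\quad\text{with }c\le\kappa_1\le C. \tag{8}$$

*Step 2: moving to another station.* Fix $t_0\in I$, and put $s=s_g(t_0,u_2)$ and $y=g(s)$. Both endpoints of $S_i$ increase with $u_i$, so (A1) gives $S_2\subset S_1\cup S_3$. Hence there are $t_1\in I$ and $j\in\{1,3\}$ with $s+t_1y=u_j$. Note that $|t_1-t_0|\ge c$.

For $t$ between $t_0$ and $t_1$, put

$$u(t)=s+ty=u_2+(t-t_0)y\in[u_1,u_3].$$

By (1), $F_g(t,u(t))=s-y/t$. So there is an affine function $\ell$, with $|\ell|\le\delta$ and $|\ell'|\le C\delta$, such that

$$D(t,z)=F_h(z,u(t))-(s-y/t)-\ell(t)$$

vanishes at $(t_0,\tau(t_0))$ and at $(t_1,\tau(t_1))$. By (4), with $p_h$ and $y_h$ evaluated at $(z,u(t))$,

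$$\partial_tD=y\,(p_h-t^{-2})-\ell',\qquad\partial_zD=-y_h\,(p_h-z^{-2}).$$

For small $\delta$, both derivatives have constant sign by (A2). Monotonicity in $t$ shows that $D(t,\tau(t_0))$ and $D(t,\tau(t_1))$ have opposite signs for $t$ strictly between $t_0$ and $t_1$. The equation $D=0$ therefore defines a $C^1$ path $z(t)\in J$ from $\tau(t_0)$ to $\tau(t_1)$.

On this path, the first identity in (4) gives $w(z)y_h=w(t)y-\ell$. Hence

$$z'=-\partial_tD/\partial_zD=\Phi(t,z,u(t))+O(\delta).$$

Together with (7) and (8), this yields

$$V'=\kappa_2\,(t-t_0)\,V+O(\delta)\quad\text{with }c\le\kappa_2\le C.$$

*Step 3: a maximum principle.* Let $a(x)=|V(t_0\pm x)|$, where the sign is that of $t_1-t_0$. For either sign, $a'(x)\ge c\,x\,a(x)-C\delta$. Integrating up to $x=|t_1-t_0|$ gives

$$|W(t_1,\tau(t_1))|\ge(1+c)\,|W(t_0,\tau(t_0))|-C\delta .$$

Since $t_0$ was arbitrary, the finite number $H=\sup_{t\in I}|W(t,\tau(t))|$ satisfies $H\ge(1+c)H-C\delta$. So $H\le C\delta$, and $|\tau(t)-t|\le C\delta$ on $I$. ∎

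**Proof under (A3).** Put $d=u_3-u_1$. Below, $C_0,c_1,c_2$ and the constants in $O(d)$ and $O(d^2)$ depend only on $M$ and $J$.

*Step 1: a rough bound.* Suppose first that $\delta=0$. By the last statement of Lemma 6, $\tau$ is uniquely determined and is $C^1$. By (5), for $i=1,2,3$,

$$p_g(t,u_i)-t^{-2}=k\,\big(p_h(\tau,u_i)-\tau^{-2}\big),\qquad k=\tau'\,w(t)/w(\tau).$$

The function $F_g(t,\cdot)-F_h(\tau,\cdot)$ has three zeros in $[u_1,u_3]$ and a bounded third derivative. So $p_g(t,u_i)-p_h(\tau,u_i)=O(d^2)$. Subtracting the equations for $i=1$ and $i=3$, and using (4), gives $k=1+O(d)$. Then $\tau^{-2}-t^{-2}=O(d)$, that is, $|\tau(t)-t|\le C_0d$.

It follows that $|\tau(t)-t|\le2C_0d$ whenever $\delta$ is below a threshold depending only on $M$, $r$, $J$ and the grid. Otherwise, take counterexamples with $\delta\to0$. The class $\mathcal G$ is compact in $C^1$, and (A3) bounds $|I|$ from below. A subsequential limit then gives an exact matching with $|\tau(t)-t|\ge2C_0d$ somewhere, a contradiction.

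*Step 2: localization.* By (A3) and (4), some $t_*\in I$ has $|p_g(t_*,u_2)-t_*^{-2}|\ge c_1$. If $\delta\le d^2$, the mean value theorem gives

$$p_h(\tau(t_*),u)=p_g(t_*,u_2)+O(d)\qquad\text{for }u\in[u_1,u_3].$$

So for small $d_0$, there is an interval $J_0\subset I$ of length $c_2$, containing $t_*$, on which $h$ satisfies (A2) with margin $c_1/2$. Let $I_0$ be the middle half of $J_0$. For small $d_0$ we have $\tau(I_0)\subset J_0$, and (2) holds for $I_0$. The first case, applied to $I_0\subset J_0$, gives $|\tau(t)-t|\le C\delta$ on $I_0$.

*Step 3: propagation.* Suppose this bound holds on $[a,b]\supset I_0$. The three windows for $[a,b]$ cover $[s_g(b,u_1),s_g(a,u_3)]$, so $|g-h|\le C\delta$ there by (6).

For $t\in I\cap[b,b+c]$, stations 2 and 3 still see points of this interval. Hence

$$F_h(t,u_i)=F_g(t,u_i)+O(\delta)=F_h(\tau(t),u_i)+O(\delta),\qquad i=2,3.$$

The last statement of Lemma 6 gives $|\tau(t)-t|\le C\delta$. Stations 1 and 2 handle $I\cap[a-c,a]$ in the same way. A bounded number of such steps covers $I$. ∎

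**Proof of Corollary 3.** The Gaussian characteristic function does not vanish, so the noiseless vectors have the same law in both models. Divide by the root coordinate and compare supports. This gives a map $\tau:I\to J$ with $\delta=0$. By Theorem 2, $\tau$ is the identity and $g=h$ on $S$.

Thus $\mu$ and $\tilde\mu$ have the same image under $(t,R)\mapsto(RF_h(t,u_i))_{0\le i\le N}$. This continuous map is injective by Lemma 6, so $\mu=\tilde\mu$. ∎

### 4.3 Proof of Theorem 4

We treat $N=3$. The same proof covers $N=2$, with $S_3=\emptyset$. It changes $g$ in every window, so it also covers $N=1$ after adding a station.

*Step 1: a finite chain of angles.* The function $t_i(s)=(u_i-s)/g(s)$ maps $S_i$ decreasingly onto $I$, with $|t_i'|=(1+t_ig')/g$. Define a partial map $\Psi$ of $I$ by

$$\Psi(t_2(s))=t_j(s)\qquad\text{for }s\in S_2\cap S_j,\quad j\in\{1,3\}.$$

This is unambiguous because $S_1\cap S_3=\emptyset$. The complement $H$ of its domain is a nondegenerate interval. The images of the two branches are an initial and a final segment of $I$, possibly empty.

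Choose $s_*$ to the right of $S_1$ and to the left of $S_3$. Give $I$ the measure $\gamma(dt)=dt/(1+tg'(s_*))$. Its pullback by $t_i$ has density

$$\frac{1+t_i(s)\,g'(s)}{\big(1+t_i(s)\,g'(s_*)\big)\,g(s)} .$$

On $S_1$ we have $g'>g'(s_*)$ and $t_1<t_2$. On $S_3$ we have $g'<g'(s_*)$ and $t_3>t_2$. In both cases the density for $t_j$ is smaller than that for $t_2$. So neither branch of $\Psi$ increases $\gamma$. The two image segments then have total measure less than $\gamma(I)$. They are therefore disjoint, and $\Psi$ is injective.

The sets $H_k=\Psi^{-k}(H)$, $k\ge0$, are disjoint finite unions of intervals. They satisfy $\gamma(H_{k+1})\ge\gamma(H_k\cap\operatorname{Im}\Psi)$. Since $\sum_k\gamma(H_k)<\infty$ and $\gamma(H_0)>0$, some $H_k\setminus\operatorname{Im}\Psi$ contains an open interval $U_0$.

Shrink $U_0$ so that each $U_l=\Psi^l(U_0)$, $0\le l\le k$, is an open interval reached through fixed branches. These intervals are disjoint, since $U_l\subset H_{k-l}$. The chain cannot be extended at either end, and $\Psi$ is injective. Hence the arcs $s_g(U_l,u_i)$ are pairwise disjoint apart from the $k$ coincidences

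$$s_g(U_l,u_2)=s_g(U_{l+1},u_{j_l}),\qquad j_l\in\{1,3\}, \tag{9}$$

and no station sees these arcs for $t\in I\setminus\bigcup_lU_l$.

If $F_g(\cdot,u_i)$ were equal to a constant $v$ on an interval, (1) would give the circular arc $g(s)^2=(u_i-s)(s-v)$. So after shrinking $U_0$ again, $\partial_tF_g(\cdot,u_i)\neq0$ on every $U_l$, for every $i\ge1$.

*Step 2: perturbing along the chain.* Put

$$Q_i(t,z)=(u_i-zy,\ y),\qquad y=\frac{u_i-F_g(t,u_i)}{w(z)} .$$

By (4), $F_h(z,u_i)=F_g(t,u_i)$ holds exactly when $Q_i(t,z)$ lies on the graph of $h$. Near the diagonal over $U_l$, the map $Q_i$ is a diffeomorphism that sends the diagonal to the graph of $g$.

On $U_0$, let $\tau$ be the identity plus a small nonzero smooth function with compact support. Define the graph of $\tau$ over $U_{l+1}$ as the image of its graph over $U_l$ under $Q_{j_l}^{-1}\circ Q_2$. Let $\tau$ be the identity elsewhere. If the first perturbation is small enough, each image is a compactly supported, $C^r$-small perturbation of the diagonal. So $\tau$ is a diffeomorphism of $I$.

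Replace the graph of $g$ over each $s_g(U_l,u_i)$ by $\{Q_i(t,\tau(t)):t\in U_l\}$. The two prescriptions for each arc (9) agree by construction. The result is the graph of a smooth function $h$ that is $C^r$-close to $g$, differs from it in every window, and gives the required readings. ∎

### 4.4 Proof of Theorem 5

**Upper bounds.** Let $X=(X_0,\dots,X_N)$ be a noiseless observation. Put

$$v_i=\frac{X_i}{X_0},\qquad \xi=\frac{u_1X_0-X_1}{u_2X_0-X_2}.$$

Both denominators lie in a fixed compact subset of $(0,\infty)$. By Lemma 6, $\xi=\xi_g(t)$ is a bi-Lipschitz function of $t$. Moreover $v_i=G_i(\xi)$, where $G_i$ has bounded derivatives up to order $r$ on $\xi_g(J)$. The density of $\xi$ on $\Xi=\xi_g(I)$ lies in $[c,C]$.

Tildes denote the same objects for a second pair $(h,\tilde\mu)\in\mathcal P$. If $\Xi\subset\xi_h(J)$, Theorem 2 with $\tau=\xi_h^{-1}\circ\xi_g$ gives

$$\sup_S|g-h|\le C\max_i\ \sup_\Xi|G_i-\tilde G_i| . \tag{10}$$

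By (A4), the inclusion holds once $\Xi$ lies in a small enough neighbourhood of $\tilde\Xi$.

Each estimator below selects a pair $(h,\tilde\mu)\in\mathcal P$ and returns $h$. If no pair qualifies, it returns a fixed element of $\mathcal G$. The selection can be made measurable, because $\mathcal P$ is compact for the $C^1$ and weak topologies and the constraints are closed.

*The case $\sigma=0$.* Select a pair whose curve $\{(F_h(t,u_i))_i:t\in\tilde I\}$ contains all the observed vectors $(v_i)_i$. Let $D_K$ be the longest gap left in $\Xi$ by the observed values of $\xi$. A union bound gives $\mathbb E D_K^r\le C(\log K/K)^r$.

If $D_K$ is small, then $\Xi\subset\xi_h(J)$, and $G_i-\tilde G_i$ has $r$ zeros within $CD_K$ of every point of $\Xi$. So $|G_i-\tilde G_i|\le CD_K^r$, and (10) bounds the loss by $CD_K^r$. If $D_K$ is not small, this bound is trivial.

*The case $\sigma>0$.* Let $L=\lfloor\log K/(4\log\log K)\rfloor$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. For $|\mathbf k|\le L$, the statistic $\prod_i\sigma^{k_i}\mathrm{He}_{k_i}(Y_{j,i}/\sigma)$ is unbiased for $\mathbb EX^{\mathbf k}$ and has variance at most $(CL)^L$. By Chebyshev's inequality, all the sample means are within $K^{-1/4}$ of their expectations, except with probability at most $K^{-1/4+o(1)}$.

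Select a pair whose moments up to degree $L$ are within $K^{-1/4}$ of these sample means. On the good event, the moments of the two models differ by at most $2K^{-1/4}$.

Fix $A>1$, and let $n=\lfloor c_0L\rfloor$ with $c_0=c_0(A)$ small. We claim that, for large $K$,

$$|\mathbb EP(\xi,v_i)-\tilde{\mathbb E}P(\xi,v_i)|\le e^{-n} \tag{11}$$

for every polynomial $P$ of degree at most $4n$ whose coefficients have absolute sum at most $A^n$. To see this, replace the negative powers of each denominator by their Taylor polynomials of degree $\lfloor L/3\rfloor$, taken at the right end of its range. By Cauchy's estimates the error is at most $(CA)^n\vartheta^L$, with $\vartheta<1$. The result is a polynomial in $X$ of degree at most $L$, with coefficient sum at most $A^nC^L$. Since $A^nC^LK^{-1/4}=o(e^{-L})$, (11) follows.

A polynomial of degree $O(n)$ that is bounded on an interval of length at least $c$ inside $[-C,C]$ has coefficient sum at most $C^n$. So a single $A$ serves for all the polynomials below.

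First apply (11) to a polynomial of degree $n$ within $C/n$ of $\operatorname{dist}(\xi,\tilde\Xi)$. This gives $\mathbb E\operatorname{dist}(\xi,\tilde\Xi)\le C/n$. The density of $\xi$ is bounded below, so $\Xi\subset\xi_h(J)$ for large $K$.

By Jackson's theorem, choose $P$ and $Q$ of degree $n$ within $\eta=Cn^{-r}$ of $G_i$ on $\xi_g(J)$ and of $\tilde G_i$ on $\xi_h(J)$, respectively. Identify $\Xi$ affinely with $[-1,1]$. Let $B=\max_\Xi|P-Q|$ be attained at $\cos\phi_0$, with $\phi_0\in[0,\pi]$. By Bernstein's inequality, $|P-Q|\ge B/2$ on

$$U=\{\cos\phi:|\phi-\phi_0|\le1/(2n)\}.$$

Also $\mathbb P(\xi\in U)\ge c(\sin\phi_0+1/n)/n$. Define a polynomial $\Lambda$ of degree less than $n$ by

$$\Lambda(\cos\phi)=k(\phi-\phi_0)+k(\phi+\phi_0),\qquad k(x)=\Big(\frac{\sin(nx/2)}{n\sin(x/2)}\Big)^2 .$$

Then $\Lambda\ge c$ on $U$, and $\Lambda(\cos\phi)\le C(1+n|\phi-\phi_0|)^{-2}$ on $[0,\pi]$. Hence $\mathbb E\Lambda(\xi)^2\le C\,\mathbb P(\xi\in U)$.

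The polynomial $\Lambda(\xi)^2[(v_i-Q(\xi))^2-\eta^2]$ is almost surely nonpositive in the selected model. If $B\ge4\eta$, then $|G_i-Q|\ge B/4$ on $U$, and (11) gives

$$cB^2\,\mathbb P(\xi\in U)\le C\eta^2\,\mathbb P(\xi\in U)+e^{-n}.$$

So $B\le Cn^{-r}$ in all cases, and (10) gives the rate.

**Lower bounds.** Start from the pair that meets the conditions with $M/5$. Replace its profile by a Bernstein polynomial $g$ of high degree. This preserves the endpoint values and, up to an arbitrarily small loss, all the inequalities. Keep $I$ and take $R=1$.

Choose $s_*\in S$ that is not an endpoint of any window, and a small fixed $\varrho>0$. For large $m$, put $\Delta=\varrho/(2m)$ and consider the cells

$$s_*+\Delta[k,k+1],\qquad|k|\le2m.$$

A *bump* on cell $k$ is the function $\Delta^rb((s-s_*)/\Delta-k)$, where $b\in C_c^\infty(0,1)$ is fixed, nonzero and small. Adding bumps to $g$ on any set of cells preserves the conditions defining $\mathcal P$.

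Each station $i$ with $s_*\in S_i$ sees the cells for $t$ in an interval $I_i\subset I$. For small $\varrho$ these intervals are disjoint, and the other stations never see the cells. Which cell is seen at a given $t$ does not depend on the bumps.

*The case $\sigma=0$.* Let $t$ be uniform on $I$, and place the bumps by independent fair coins. Each curve sees at most one cell, and sees a given cell with probability at most $C/m$. Take $m=\lceil AK/\log K\rceil$ with $A$ large.

The expected number of unseen cells is at least $m(1-C/m)^K$, which tends to infinity. The corresponding indicators are negatively correlated, so some cell is unseen with probability tending to one. Given the $t_j$ and the data, its coin is still fair. The Bayes risk is therefore at least $c\Delta^r$.

*The case $\sigma>0$.* We construct two models whose noiseless vectors have the same moments up to degree $n$.

Fix $i$ with $s_*\in S_i$. Let $Z_i(s,\ell)$ be the vector of readings when station $i$ sees the point $(s,g(s)+\ell)$. With $t=(u_i-s)/(g(s)+\ell)$, its $i$-th coordinate is $s-(g(s)+\ell)/t$, and the others are $F_g(t,u_j)$. This map is holomorphic near $(s_*,0)$. We take $\varrho$ small enough that this holds for $|s-s_*|\le102\varrho$.

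Let $P$ be a polynomial of degree at most $n$. The equation $P(Z_i(s,\ell))=a$ can be written as a polynomial system in $(s_1,\dots,s_N,t,t')$, with $s_i=s$ and $y_j=g(s_j)+\ell\mathbf 1_{j=i}$:

$$s_j+ty_j=u_j\ \ (1\le j\le N),\qquad tt'=1,\qquad P\big((s_j-t'y_j)_j\big)=a .$$

By the implicit function theorem, the first $N+1$ equations locally define only our branch. So if $P(Z_i(\cdot,\ell))$ is nonconstant, its $a$-points are isolated solutions of the system. Bézout's theorem bounds their number by $q=Cn$.

Take $m=7q$. Let $E$ and $O$ be the sets of nonzero even and of odd integers in $[-2m,2m]$. For $\phi\in[0,1)$, put $a_k=s_*+\Delta(k+\phi)$ and $\ell=\Delta^rb(\phi)$. Apply Lemma 7 to $z\mapsto P(Z_i(a_0+\varrho z,\ell))$ with the nodes $E$, and to the same function with $\ell=0$ and the nodes $O$. By the Hahn–Banach theorem, there are real weights $|\omega_k|\le2$ such that, for all real $P$ of degree at most $n$,

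$$P(Z_i(a_0,\ell))=\sum_{k\in E}\omega_kP(Z_i(a_k,\ell)),\qquad P(Z_i(a_0,0))=\sum_{k\in O}\omega_kP(Z_i(a_k,0)). \tag{12}$$

The weights of least Euclidean norm are measurable in $\phi$.

Let $g^0$ have bumps on $E$, and let $g^1$ have bumps on $E\cup\{0\}$. Define densities $\rho^0,\rho^1$ on the cells by their values at $a_k$:

| | $k=0$ | $k\in E$ | $k\in O$ |
|---|---|---|---|
| $\rho^0$ | $1/3$ | $1+\omega_k/3$ | $1$ |
| $\rho^1$ | $1/3$ | $1$ | $1+\omega_k/3$ |

For $\nu=0,1$, give $I_i$ the image of $|t_i'(s_*)|\,\rho^\nu(s)\,ds$ under $s\mapsto(u_i-s)/g^\nu(s)$, where $t_i$ is as in Section 4.3. Do this for each $i$ with $s_*\in S_i$, and use Lebesgue measure on the rest of $I$.

By (12), for each $\phi$ the weighted sum of $P$ over the nodes is, in both models,

$$\tfrac13P(Z_i(a_0,0))+\tfrac13P(Z_i(a_0,\ell))+\sum_{k\in E}P(Z_i(a_k,\ell))+\sum_{k\in O}P(Z_i(a_k,0)).$$

So the two measures have the same mass and give the same moments up to degree $n$. For small $\varrho$ and large $m$, their densities lie in $[1/4,2]$ and their mass is within a factor $5/4$ of $|I|$. Since $5/M\le|I|\le M/5$, both satisfy (A4) after normalization.

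Expand the ratios of the two noisy densities to the $\mathcal N(0,\sigma^2\mathrm{Id})$ density in Hermite polynomials. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most

$$\Big(\sum_{|\mathbf k|>n}\frac{(\mathbb E^0X^{\mathbf k}-\mathbb E^1X^{\mathbf k})^2}{\sigma^{2|\mathbf k|}\,\mathbf k!}\Big)^{1/2}\le\frac{C^n}{\sqrt{n!}} .$$

For $n=\lceil3\log K/\log\log K\rceil$ this is $o(1/K)$. On the central cell, which is visible in both models, $\sup|g^0-g^1|\ge cn^{-r}$. Le Cam's two-point bound [2] completes the proof. ∎

## 5 Perspectives and conclusion

In the plane similarity model, a fixed grid need not leave any discretization error on the visible part of the reference. One overlapping triple of stations and the root determine the angles, and every further station then reveals its own window. Without noise the reference is recovered at a fast polynomial rate. With noise of fixed size the rate is logarithmic, so the result matters most for computed curves such as the loads in [7].

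Several questions remain open. For $N\ge4$ we have shown only that a threefold overlap is sufficient. We have not treated grids without the root, references with inflection points, or widely spaced stations that violate (A2). Our estimators establish rates and are not practical algorithms.
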